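\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\textbf{Truthful Least Squares with Free Disposal:\\ A Constant Factor for Every Convex Class}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider least-squares regression without payments, where each of $n$ labels is reported by an agent who wants her own prediction to be close to her true label. Known truthful mechanisms are either general or accurate:
\begin{itemize}
\item Minimizing the absolute loss is truthful on every convex class, but its squared error can be $n$ times the optimum.
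\item Mechanisms that fit a random subset of the reports exactly avoid this factor, but their incentives rest on identities specific to linear classes.
\end{itemize}

We give a truthful-in-expectation mechanism whose squared error is within a universal constant factor of the optimum on \emph{every} closed convex class. It assumes free disposal: an agent may be served less than the fitted model predicts for her. The guarantee covers both the model and the served predictions. For downward closed classes and for orthosymmetric classes, such as $\ell_p$ balls, free disposal is not needed. In each of these settings, deterministic and universally truthful mechanisms have worst-case ratio $\Omega(n)$.

The mechanism perturbs the reports at scales chosen by one regularized convex program. We show that, as an agent raises her report, either the model reaches it with probability at least $2/3$, or her residual grows at a constant rate. This limits how much has to be discarded to make her truthful.
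\end{abstract}

\section{Introduction}

Training labels often come from the people who will live with the predictions. In the example of Dekel, Fischer and Procaccia \cite{dfp}, a retailer fits a demand model to the reports of its store managers and distributes stock accordingly. A manager who expects to receive too little can ask for more than she needs, and least squares rewards her for doing so.

\emph{Incentive compatible regression} \cite{dfp,cpps} asks how accurate a learner can be while removing this temptation. The features of the $n$ agents are public, so we identify the hypothesis class with the set $\F\subseteq\R^n$ of its prediction vectors. Throughout, $\F$ is nonempty, closed and convex. The interaction has three steps.
\begin{enumerate}
\item Each agent $i$ holds a private label $y_i\in\R$ and reports a real number.
\item The mechanism, possibly at random, chooses a \emph{model} $f\in\F$ and \emph{served predictions} $z\in\R^n$. It is \emph{exact} if $z=f$. It uses \emph{free disposal} if it only ensures $z\le f$.
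\item Agent $i$ incurs the cost $|z_i-y_i|$. There are no payments.
\end{enumerate}
Exact mechanisms are the standard model. Free disposal lets the retailer ship less than its model calls for, but never more.

A mechanism is \emph{truthful in expectation} if, for every agent $i$, all reports $y_{-i}$ of the others, every true label $s$ and every report $t$,
\[
\E|z_i(s,y_{-i})-s|\le \E|z_i(t,y_{-i})-s|.
\]
It is \emph{universally truthful} if it is a fixed mixture of measurable deterministic truthful mechanisms. It has \emph{ratio} $C$ if, for all $y\in\R^n$,
\[
\max\left\{\E\norm{f-y}^2,\ \E\norm{z-y}^2\right\}\le C\cdot\opt(y),\qquad \opt(y):=\min_{f'\in\F}\norm{f'-y}^2.
\]
Since $f$ must be accurate too, the learner cannot choose a huge model and then serve everyone her report.

\subsection{Background}

Two approaches to this problem are available.
\begin{itemize}
\item \emph{Changing the loss.} With suitable tie-breaking, minimizing $\norm{f-y}_1$ over a convex class is truthful \cite{dfp}. Comparing the $\ell_1$ and $\ell_2$ norms shows that its ratio is at most $n$, as observed for linear classes in \cite{cpps}. To our knowledge, no bound of smaller order is known for general convex classes.

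\item \emph{Taking some agents at their word.} An agent who sometimes receives exactly her report pays for exaggerating. For constant functions, Feldman and Wilf \cite{fw} obtain the optimal ratio $3/2$ by mixing the mean with a random dictator. Huang et al.\ \cite{huang} treat linear classes. Their truthful-in-expectation mechanism interpolates a determinantally sampled set of reports and fits the others by least squares, which removes the growth of the ratio with the dimension.
\end{itemize}

In a linear class, the influence of an agent on her own prediction is a leverage score that does not depend on the reports. The sampling probabilities can therefore be matched to it in advance. Under a norm constraint, a shape constraint or a capacity constraint, her influence changes with the reports, and interpolating her label may be infeasible. This leaves the following question.
\begin{center}
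\textit{Can a truthful learner stay within a constant factor of least squares on nonlinear convex classes?}
\end{center}

\subsection{Our Result}

With free disposal, it can do so on all of them.
\begin{itemize}
\item For every closed convex $\F\subseteq\R^n$, there is a mechanism with free disposal that is truthful in expectation and has ratio $O(1)$ (Theorems~\ref{thm:truth} and~\ref{thm:ratio}). The constant does not depend on $n$ or $\F$, and the labels are arbitrary. Examples include the constrained Lasso with any design, kernel norm balls and convex regression.
\item If $\F$ is downward closed or orthosymmetric, the same holds for an exact mechanism (Theorem~\ref{thm:exact}).
\item The guarantee with free disposal extends to arbitrary convex penalties (Theorem~\ref{thm:penalty}).
\item Universally truthful mechanisms have ratio at least $n/8$ on an $\ell_1$ ball, even with free disposal (Theorem~\ref{thm:lower}).
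\end{itemize}
In these settings the optimal worst-case ratio is thus $\Theta(n)$ under universal truthfulness and $\Theta(1)$ under truthfulness in expectation.

The construction has two stages. The first draws an accurate random model, which determines a cap on what each agent can be served. The second treats the agents separately and discards enough of each cap to make its owner truthful. The main work is to design the first stage so that the second discards little.

The results have three limitations. We do not determine the ratio of exact mechanisms on arbitrary convex classes. Our constants are very large ($10^{19}$ in Theorem~\ref{thm:ratio}), since we optimize only the dependence on $n$ and $\F$. Finally, we do not give a polynomial-time implementation.

\subsection{Related Work}

\paragraph{Truthful regression} For constant functions, Moulin \cite{moulin} characterized truthful rules as generalized medians, and Caragiannis et al.\ \cite{cps} studied their accuracy as estimators. Chen et al.\ \cite{cpps} constructed families of truthful rules for linear regression and proved a lower bound of $2$ on the deterministic ratio. The closest work to ours is that of Huang et al.\ \cite{huang}, who give tight guarantees for linear classes, building on volume sampling \cite{dw}. We take from \cite{fw,huang} the principle of deterring exaggeration by sometimes granting it. On linear classes their mechanisms are preferable to ours, as they need no disposal and have small constants.

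\paragraph{Discarding in place of payments} Wasting utility to create incentives is the idea behind money burning \cite{hr} and the partial allocation mechanism \cite{cgg}. Our second stage belongs to this family, and its formula plays the role of Myerson's payment identity \cite{myerson}. Here the waste has to be comparable to the optimal \emph{residuals}, which can be arbitrarily small relative to the amounts served.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and $u_+=\max\{u,0\}$. Positive parts, minima and inequalities apply coordinatewise to vectors. For a subset of $\R$, $|\cdot|$ is its Lebesgue measure, and $[s,t]$ is empty when $s>t$. The notation $O(\cdot)$ hides universal constants only. When an agent $i$ and the other reports $y_{-i}$ are fixed, we write her quantities as functions of her report and drop the index. For example, $z(t)$ means $z_i(t,y_{-i})$. All proofs are in Appendix~\ref{app:proofs}.

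\section{The Need for Truthfulness in Expectation}

Free disposal alone does not improve on the order of the factor $n$.

\begin{theorem}\label{thm:lower}
Let $n\ge3$, and let $\F$ be the $\ell_1$ ball of radius $1-4/(n+2)$ or its downward closure. Every universally truthful mechanism, with or without free disposal, has ratio at least $n/8$.
\end{theorem}

To see what changes under truthfulness in expectation, take $\F=\{f:\sum_if_i\le0\}$ with $n$ even, and suppose that the mean report $\bar y$ is positive. Least squares serves $y_i-\bar y$, so an agent gains almost a full unit for each unit by which she exaggerates. Instead, serve $y_i$ to a random half of the agents and $y_i-2\bar y$ to the others. The squared error doubles, and an agent who exaggerates now loses in the first event at least what she gains in the second.

Next, add the constraint $f_i\le1$. An agent whose true label is $1$ can never receive too much, so the deterrent disappears. This particular obstacle could be removed by truncating her report. In a general convex class, however, the largest feasible value of $f_i$ depends on the other predictions, which in turn depend on her report. Our mechanism does not try to locate these obstacles. It tolerates reports at which the deterrent fails and bounds their total measure.

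\section{Algorithm and Analysis}

Fix $\theta=10^{-6}$. Given reports $y$ and \emph{targets} $x\in\R^n$, define
\begin{equation}\label{eq:fit}
\Phi(x,y):=\min_{f\in\F}\ \frac12\norm{(x-f)_+}^2+\frac{\theta^2}{2}\norm{(f-y)_+}^2.
\end{equation}
This fit is penalized for falling below the targets and, much more lightly, for exceeding the reports. The objective is coercive, so the minimum is attained.

The targets are random. Let $\zeta_1,\ldots,\zeta_n$ be independent, each equal to $40$ (``heads'') with probability $3/4$ and to $-120$ (``tails'') with probability $1/4$. Then $\E\zeta_j=0$ and $\E\zeta_j^2=4800$. For parameters $a,b\in\R^n$, set
\begin{equation}\label{eq:target}
x_j=y_j-a_j+(a_j-b_j)\zeta_j.
\end{equation}
Increasing $a_j$ lowers the average target of agent $j$ while lifting her target on heads above her report. Increasing $b_j$ reduces this noise. We choose the parameters as the unique solution of the strongly convex program
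\begin{equation}\label{eq:program}
\min_{a,b\in\R^n}\ \frac12\norm{a}^2+\frac12\norm{b}^2+\E_\zeta\,\Phi(x,y).
\end{equation}

\begin{algorithm}[ht]
\caption{Truthful least squares with free disposal.\label{alg:main}}
\begin{algorithmic}[1]
\REQUIRE A closed convex class $\F$ and reports $y\in\R^n$.
\STATE Solve (\ref{eq:program}), draw $\zeta$, and form the targets $x$ by (\ref{eq:target}).
\STATE Output the minimum-norm minimizer $f$ of (\ref{eq:fit}), and define the \emph{caps} $c=\min\{y,x,f\}$.
\FOR{each agent $i$, holding $y_{-i}$ fixed}
\STATE For every $t\in\R$, let $c(t)$ be her random cap had she reported $t$. Let $A(t)$ be an event of probability $2/3$ on which $c(t)$ takes its largest values, with ties broken by independent randomness.
\STATE Set $M(t)=\E\,c(t)$, \ $H(t)=\E[c(t)\mid A(t)]$, \ $B=\bigcup_{t\in\R}(H(t),t]$, and
\begin{equation}\label{eq:g}
g(t)=\inf_{s\in\R}\Big\{M(s)+1.05\,\big|[s,t]\setminus B\big|\Big\}.
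\end{equation}
\STATE With $t=y_i$, serve $z(t)=c(t)$ if $A(t)$ occurs, and $z(t)=c(t)-3(M(t)-g(t))$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} gives the full mechanism. Note that $M(t)\le H(t)\le t$. The set $B$ is measurable, because its connected components are nondegenerate intervals and hence countable in number. Lemma~\ref{lem:discard} below shows that $g$ is finite. Taking $s=t$ in (\ref{eq:g}) gives $g\le M$, and therefore $z\le c\le f$.

\subsection{Analysis: Incentives}

\begin{theorem}\label{thm:truth}
Algorithm~\ref{alg:main} is truthful in expectation.
\end{theorem}

An agent who reports $t$ receives $g(t)$ on average. The function $g$ is nondecreasing, so understating does not help her. It is flat on $B$ and has slope at most $1.05$ elsewhere. Each unit of exaggeration outside $B$ costs her at least $2\cdot\frac23>1.05$ through being served too much on the event $A(t)$. This argument works for any first stage that makes $g$ finite. The program (\ref{eq:program}) is needed for accuracy.

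\subsection{Analysis: Accuracy}

\begin{theorem}\label{thm:ratio}
For every closed convex $\F$ and every $y\in\R^n$, Algorithm~\ref{alg:main} satisfies
\[
\E\norm{f-y}^2+\E\norm{z-y}^2\le10^{19}\,\opt(y).
\]
\end{theorem}

The proof tracks the two residuals in (\ref{eq:fit}) and their means,
\[
R=(x-f)_+,\qquad S=\theta(f-y)_+,\qquad p_j=\E R_j,\qquad \pi_j=\E S_j.
\]
The first lemma shows that these quantities are small and that they control the caps. It also shows that $p$ is almost nondecreasing in the agent's own report.

\begin{lemma}\label{lem:basic}
For all reports $y$ and all agents $j$:
\begin{enumerate}
\item[(i)] $\norm{a}^2+\norm{b}^2+\E\norm{R}^2+\E\norm{S}^2\le\opt(y)$.
\item[(ii)] $b_j=\E[\zeta_jR_j]$, \ $a_j+b_j=p_j$, \ and $0\le b_j\le a_j$.
\item[(iii)] $0\le y_j-c_j\le121a_j+R_j$, \ and $\E[y_j-c_j]\le32p_j$.
\item[(iv)] For a fixed agent and reports $s\le t$, \ $p(s)\le p(t)+\theta^2(t-s)$.
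\end{enumerate}
\end{lemma}

The second lemma is the central step. If the cap equals the report with probability at least $2/3$, then $H(t)=t$ and this report adds nothing to $B$. Otherwise $p$ must have been rising just below $t$.

\begin{lemma}\label{lem:growth}
If $\P(c(t)=t)<2/3$, then $p(t)>0$ and, for $h=100p(t)$,
\[
p(t)-p(t-h)\ge10^{-8}h.
\]
\end{lemma}

The third lemma concerns reports above the actual one, which also enter the infimum in (\ref{eq:g}). A very large report can induce large perturbations for the other agents, and these might push its author's cap down. On average they cannot push it far.

\begin{lemma}\label{lem:monotone}
For all $s\le t$, \ $M(t)\ge s-165p(s)-\pi(s)$.
\end{lemma}

It matters that the error term does not grow with $t-s$. Any linear dependence on $t-s$ would allow $g=-\infty$. A covering argument now bounds the measure of $B$, and with it the amount discarded.

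\begin{lemma}\label{lem:discard}
For all $t$, \ $0\le t-g(t)\le6\cdot10^8\,(p(t)+\pi(t))$.
\end{lemma}

Although $g(t)$ depends on every counterfactual report, this bound involves only the actual one. It can therefore be squared and summed over the agents using Lemma~\ref{lem:basic}(i).

\subsection{Extension: Exact Mechanisms}

A class is \emph{downward closed} if $z\le f\in\F$ implies $z\in\F$. It is \emph{orthosymmetric} if it is invariant under changing the sign of any coordinate. Orthosymmetric convex sets are the usual parameter spaces of the sequence model \cite{dlm}. They include $\ell_p$ balls for $p\ge1$, axis-aligned ellipsoids, and the balls of the group Lasso and sorted $\ell_1$ norms.

\begin{theorem}\label{thm:exact}
Every closed convex class that is downward closed or orthosymmetric admits an exact mechanism that is truthful in expectation and has ratio $O(1)$.
\end{theorem}

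The downward closed case is immediate, since the served vector is itself in the class. In the orthosymmetric case we may only move $f_i$ within $[-|f_i|,|f_i|]$, which limits how much can be discarded. The proof keeps the first stage and replaces the second.

\subsection{Extension: Convex Penalties}

Methods such as the Lasso, kernel ridge regression and trend filtering are usually stated with a penalty. Let $\Omega:\R^n\to[0,\infty]$ be proper, closed and convex. In (\ref{eq:fit}), replace the constraint $f\in\F$ by the additive term $\frac12\Omega(f)$, and leave the rest of Algorithm~\ref{alg:main} unchanged.

\begin{theorem}\label{thm:penalty}
The resulting mechanism is truthful in expectation, serves $z\le f$, and satisfies
\[
\E\left[\norm{f-y}^2+\Omega(f)\right]+\E\norm{z-y}^2\le10^{19}\min_{f'\in\R^n}\left\{\norm{f'-y}^2+\Omega(f')\right\}.
\]
\end{theorem}

\section{Conclusion}

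With free disposal, convexity alone suffices for truthful regression within a constant factor of least squares. For downward closed and orthosymmetric classes, the same holds in the standard model. In both settings, truthfulness in expectation improves on universal truthfulness by a factor of order $n$.

The main remaining question is whether exact mechanisms have a bounded ratio on every convex class. Our second stage changes one prediction at a time, which a general class does not allow. An intermediate case is disposal that must keep the served predictions nonnegative, as ours may serve negative values. It would also be useful to find an efficient mechanism with a small constant.

\newpage
\section*{Appendix}
\appendix

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho=1-4/(n+2)$. Draw $y$ uniformly from $\{y\ge0:\sum_iy_i\le1\}$, and put $r=1-\sum_iy_i$. Each of $y_1,\ldots,y_n,r$ has mean $1/(n+1)$ and second moment $m_2=2/((n+1)(n+2))$. Since $\rho y\in\F$,
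\[
\E\,\opt(y)\le(1-\rho)^2\,\E\norm{y}^2=\frac{16n}{(n+2)^2}\,m_2.
\]
It suffices to show that every deterministic truthful mechanism has $\E\norm{z-y}^2\ge2m_2$. The same bound then holds for mixtures, and the ratio is at least $(n+2)^2/(8n)\ge n/8$. We may assume that the expectation is finite.

Fix $i$ and $y_{-i}$. By truthfulness, $u(t):=|z(t)-t|=\min_s|z(s)-t|$, so $u$ is $1$-Lipschitz. Also $u(t')^2\le(t'-z(t))^2$, with equality at $t'=t$. Hence $(u^2)'(t)=2(t-z(t))$ almost everywhere. With $\ell=1-\sum_{j\ne i}y_j$, integration by parts gives
\[
2\int_0^\ell(\ell-t)(t-z(t))\,dt=-\ell u(0)^2+\int_0^\ell u(t)^2\,dt\le\int_0^\ell u(t)^2\,dt.
\]
Integrate over $y_{-i}$, sum over $i$, and use $\sum_iz_i\le\sum_if_i\le\rho$:
\[
\E\norm{z-y}^2\ge2\,\E\Big[r\sum_i(y_i-z_i)\Big]\ge2\,\E[r(1-\rho-r)]=2m_2.\qedhere
\]
\end{proof}

\paragraph{Conventions} Write $w=(x,-\theta y)\in\R^{2n}$ and $N=(R,S)$. By Lemma~\ref{lem:envelope}, $\Phi(x,y)=\varphi(w)$ for a convex function $\varphi$ whose gradient is $1$-Lipschitz and equals $N$. For two points $w,w'$ with gradients $N,N'$, Lemma~\ref{lem:smooth} gives
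\begin{equation}\label{eq:smooth}
\varphi(w')\ge\varphi(w)+\langle N,w'-w\rangle+\tfrac12\norm{N'-N}^2.
\end{equation}
Adding the same inequality with the points exchanged yields
\begin{equation}\label{eq:firm}
\langle N'-N,w'-w\rangle\ge\norm{N'-N}^2.
\end{equation}
In particular, if $x_j$ alone increases by $\eta\ge0$, then $R_j$ increases by an amount in $[0,\eta]$.

When comparing two reports $s<t$ of agent $i$, we use the same coins for both and put $h=t-s$. A superscript $0$ marks quantities at report $s$, and unmarked quantities refer to report $t$. We abbreviate $p=p_i$ and $\pi=\pi_i$, and set
\[
\delta=a_i-b_i,\qquad Q=\norm{a-a^0}^2+\norm{b-b^0}^2.
\]
A superscript $+$ or $-$ means that $\zeta_i$ is replaced by heads or tails respectively, with the other coins unchanged.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) The left side is twice the optimal value of (\ref{eq:program}). At $a=b=0$ we have $x=y$, and twice the objective is at most $\opt(y)$ because $\theta\le1$.

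(ii) Since $x_j=y_j-a_j(1-\zeta_j)-b_j\zeta_j$, the first-order conditions of (\ref{eq:program}) are
\begin{equation}\label{eq:foc}
a_j=\E[(1-\zeta_j)R_j],\qquad b_j=\E[\zeta_jR_j].
\end{equation}
Thus $a_j+b_j=p_j\ge0$ and
\begin{equation}\label{eq:b}
b_j=30\left(\E[R_j\mid\zeta_j=40]-\E[R_j\mid\zeta_j=-120]\right).
\end{equation}
Suppose that $a_j<b_j$. Then $x_j$ is smaller on heads than on tails, so (\ref{eq:b}) gives $b_j\le0$. This implies $a_j+b_j<0$, a contradiction. Hence $a_j\ge b_j$, so $x_j$ is at least as large on heads, and (\ref{eq:b}) gives $b_j\ge0$.

(iii) We have $\min\{x_j,f_j\}=x_j-R_j$, and so
\begin{equation}\label{eq:short}
y_j-c_j=\big(a_j-(a_j-b_j)\zeta_j+R_j\big)_+\le a_j+120a_j\one[\zeta_j=-120]+R_j.
\end{equation}
The right side is at most $121a_j+R_j$, and its mean is $31a_j+p_j\le32p_j$.

(iv) Let $s<t$. For every $j$,
\[
x_j-x_j^0=h\one[j=i]-(a_j-a_j^0)(1-\zeta_j)-(b_j-b_j^0)\zeta_j.
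\]
Multiply by $R_j-R_j^0$ and apply (\ref{eq:foc}) at both reports. Including the last $n$ coordinates of $w$, we obtain the identity
\begin{equation}\label{eq:identity}
\E\langle N-N^0,w-w^0\rangle=h(p-p^0)-\theta h(\pi-\pi^0)-Q.
\end{equation}
By (\ref{eq:firm}) and Jensen's inequality, the left side is at least $(\pi-\pi^0)^2$. Completing the square gives
\begin{equation}\label{eq:stability}
0\le Q\le h(p-p^0)+\theta^2h^2/4.
\end{equation}
Dividing by $h$ proves the claim.
\end{proof}

For the next two proofs, put $\sigma=b_i/40$. Combining (\ref{eq:b}) with $p=\frac34\E R_i^++\frac14\E R_i^-$ gives
\begin{equation}\label{eq:conditional}
\E R_i^-=p-\sigma,\qquad\E R_i^+=p+\sigma/3,\qquad0\le\sigma\le p/40,\qquad0\le\delta\le p.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
If $p=0$, then $c(t)=t$ almost surely by Lemma~\ref{lem:basic}(iii). Hence $p>0$.

\paragraph{Step 1} We show that $b_i>p/3$. Otherwise $40\delta-a_i=39p-79b_i>12p$. By the equality in (\ref{eq:short}), $c(t)=t$ whenever $\zeta_i$ is heads and $R_i\le12p$. By Markov's inequality, this has probability at least $3/4-1/12=2/3$, contrary to the hypothesis. Therefore
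\[
\sigma>p/120,\qquad\delta=p-2b_i<p/3.
\]

\paragraph{Step 2} Let $h=100p$ and $s=t-h$, and suppose for a contradiction that $p-p^0<10^{-8}h$. We compare tails at report $t$ with heads at report $s$. With $e_i$ the $i$-th basis vector of $\R^{2n}$,
\[
w^--w^{0,+}=\ell e_i+v,\qquad\ell:=h-160\delta>46p.
\]
Here, for $j\le n$,
\[
v_j=-(a_j-a_j^0)(1-\zeta_j)-(b_j-b_j^0)\zeta_j,
\]
with $\zeta_i$ set to $40$. The only other nonzero coordinate is $v_{n+i}=-\theta h$.

The mean of $(1-\zeta_j)^2+\zeta_j^2$ is $9601$, and its value on heads is $3121$. By the Cauchy--Schwarz inequality and (\ref{eq:stability}),
\[
\E\norm{v}^2\le9601\,Q+\theta^2h^2\le\left(9601\left(10^{-8}+\theta^2/4\right)+\theta^2\right)h^2<10^{-4}h^2=p^2.
\]

\paragraph{Step 3} Put $D=N^--N^{0,+}$. Inequality (\ref{eq:firm}) gives $\ell D_i\ge\norm{D}^2-\langle D,v\rangle\ge-\norm{v}^2/4$. Hence $\ell\,\E D_i\ge-p^2/4$. On the other hand, (\ref{eq:conditional}) at both reports gives
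\[
\E D_i=\E R_i^--\E R_i^{0,+}\le p-\sigma-p^0<10^{-6}p-\frac p{120}<-\frac p{125}.
\]
Thus $\ell\,\E D_i<-\frac{46}{125}p^2<-p^2/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
Lemma~\ref{lem:basic}(iii) gives $M(t)\ge t-32p$. This proves the claim if $h=0$ or $h\ge32p$, so assume that $0<h<32p$.

\paragraph{Step 1} Let $m=x_i-R_i$, so that $c(t)=\min\{t,m\}$ and $\E m=t-a_i-p$. The remark after (\ref{eq:firm}) shows that $m\ge m^-$. Define
\[
\Gamma:=\E[m-m^-]=120\delta-\sigma\ge0.
\]
On tails, $m\le t$. On heads,
\[
m-m^-\ge160\delta-R_i\ge4(40\delta-a_i-R_i)=4(m-t).
\]
In both cases $(m-t)_+\le(m-m^-)/4$. Therefore
\begin{equation}\label{eq:mean}
M(t)=\E m-\E(m-t)_+\ge s+(h-a_i-p)-\Gamma/4.
\end{equation}

\paragraph{Step 2} Add (\ref{eq:smooth}) along the cycle $w\to w^0\to w^-\to w$. The values of $\varphi$ cancel, and rearranging gives
\begin{equation}\label{eq:cycle}
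\langle N-N^0,w-w^0\rangle\ge\langle N^--N^0,w-w^-\rangle+\tfrac12\left(\norm{N-N^0}^2+\norm{N^--N^0}^2+\norm{N-N^-}^2\right).
\end{equation}
We take expectations and bound each term.

For the left side, keep only coordinate $i$ in $Q$. Since $a_i^2+b_i^2=a_ip-40\delta\sigma$ and $a_ia_i^0+b_ib_i^0\le pp^0$, identity (\ref{eq:identity}) gives
\[
\E\langle N-N^0,w-w^0\rangle\le hp+\theta h\pi^0-a_ip+40\delta\sigma+2pp^0.
\]
Next, $w-w^-=160\delta\,\one[\zeta_i=40]\,e_i$, and $R_i^-$ is independent of $\zeta_i$. Hence
\[
\E\langle N^--N^0,w-w^-\rangle\ge120\delta(p-\sigma)-160pp^0.
\]
In the three squared norms we again keep only coordinate $i$. For the first, apply Bessel's inequality with the orthogonal variables $1$ and $\zeta_i$. For the other two, apply Jensen's inequality and (\ref{eq:conditional}):
\begin{align*}
\E(R_i-R_i^0)^2&\ge(p-p^0)^2+\frac{(b_i-b_i^0)^2}{4800}\ge p^2+\frac{\sigma^2}{3}-3pp^0,\\
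\E(R_i^--R_i^0)^2&\ge(p-\sigma-p^0)^2\ge(p-\sigma)^2-2pp^0,\\
\E(R_i-R_i^-)^2&=\frac34\,\E(R_i^+-R_i^-)^2\ge\frac43\sigma^2.
\end{align*}

\paragraph{Step 3} Substituting these bounds into (\ref{eq:cycle}) yields
\begin{align*}
p(h-a_i-p)+165pp^0+\theta h\pi^0&\ge120\delta p-160\delta\sigma-p\sigma+\tfrac43\sigma^2\\
&=\Gamma\left(p-\tfrac43\sigma\right)\ \ge\ \Gamma p/4.
\end{align*}
Divide by $p$ and use $\theta h/p<32\theta<1$. We obtain $h-a_i-p\ge\Gamma/4-165p^0-\pi^0$, and (\ref{eq:mean}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:discard}]
The lower bound follows from $g(t)\le M(t)\le t$. For the upper bound, put $\omega=165p(t)+\pi(t)$.

\paragraph{Step 1} We claim that, for all $s\le t$,
\begin{equation}\label{eq:measure}
|B\cap[s,t]|\le\omega+5\cdot10^8\left(p(t)+\theta^2(t-s)\right).
\end{equation}
Consider the intervals $(H(r),r]$ whose union is $B$. Those with $r<s$ do not meet $[s,t]$. For $r>t$, Lemma~\ref{lem:monotone} gives $H(r)\ge M(r)\ge t-\omega$. These intervals together cover at most $\omega$ of $[s,t]$.

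Now let $r\in[s,t]$ with $H(r)<r$. Then $\P(c(r)=r)<2/3$, so Lemma~\ref{lem:growth} applies. The interval $I_r=[r-100p(r),r]$ is nondegenerate, and $p$ increases by at least $10^{-8}|I_r|$ between its endpoints. It contains $(H(r),r]$, since $H(r)\ge r-32p(r)$. By Lemma~\ref{lem:basic}(iv), the lengths of these intervals are bounded. Lemma~\ref{lem:vitali} therefore provides a countable disjoint subfamily whose total length is at least one fifth of the measure of their union.

Take finitely many members $[l_1,r_1],\ldots,[l_K,r_K]$ of this subfamily, from left to right. The gaps $[r_k,l_{k+1}]$ and $[r_K,t]$ lie in $[s,t]$. Across each gap, $p$ decreases by at most $\theta^2$ times its length. Since $p(l_1)\ge0$, telescoping gives
\[
10^{-8}\sum_{k=1}^K(r_k-l_k)\le\sum_{k=1}^K\left(p(r_k)-p(l_k)\right)\le p(t)+\theta^2(t-s).
\]
This proves (\ref{eq:measure}).

\paragraph{Step 2} By (\ref{eq:g}), $t-g(t)$ is the supremum over $s$ of $t-M(s)-1.05\,|[s,t]\setminus B|$. For $s>t$, this is at most $\omega$ by Lemma~\ref{lem:monotone}. For $s\le t$, Lemma~\ref{lem:basic}(iii) bounds it by
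\[
32p(s)-0.05(t-s)+1.05\,|B\cap[s,t]|.
\]
By Lemma~\ref{lem:basic}(iv) and (\ref{eq:measure}), this is at most
\[
1.05\,\omega+(32+5.25\cdot10^8)\left(p(t)+\theta^2(t-s)\right)-0.05(t-s).
\]
Since $\theta^2=10^{-12}$, the total coefficient of $t-s$ is negative. The remaining terms sum to at most $6\cdot10^8(p(t)+\pi(t))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:truth}]
Fix $i$ and $y_{-i}$. For $s\le t$ and every $r$,
\[
|[r,s]\setminus B|\le|[r,t]\setminus B|\le|[r,s]\setminus B|+|[s,t]\setminus B|.
\]
Substitute this into (\ref{eq:g}) and use $(H(t),t]\subseteq B$ to obtain
\begin{equation}\label{eq:increment}
0\le g(t)-g(s)\le1.05\,|[s,t]\setminus B|\le1.05\,(H(t)-s)_+\qquad(s\le t).
\end{equation}
By construction, $\E z(t)=g(t)$ and $z(t)\le t$. An agent with true label $s$ who reports $t$ has expected cost
\begin{equation}\label{eq:cost}
\E|z(t)-s|=s-\E z(t)+2\,\E(z(t)-s)_+.
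\end{equation}
For $t=s$, this equals $s-g(s)$. For $t<s$, it is no smaller, because $g$ is nondecreasing. For $t>s$, recall that $z(t)=c(t)$ on $A(t)$. Jensen's inequality and (\ref{eq:increment}) give
\[
2\,\E(z(t)-s)_+\ge\tfrac43(H(t)-s)_+\ge g(t)-g(s),
\]
so the cost is again at least $s-g(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $u_i=y_i-g_i(y_i)$, where $g_i$ is the function (\ref{eq:g}) of agent $i$. By Lemma~\ref{lem:basic}(i) and Jensen's inequality, $\sum_i(p_i+\pi_i)^2\le2\,\opt(y)$. Lemma~\ref{lem:discard} then gives the first bound below. The second follows from Lemma~\ref{lem:basic}(i), (iii) and the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:totals}
\norm{u}^2\le7.2\cdot10^{17}\,\opt(y),\qquad\E\norm{y-c}^2\le(121^2+1)\,\opt(y).
\end{equation}
The amount $c_i-z_i$ is at most $3u_i$, and it is nonzero with probability at most $1/3$. Hence
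\[
\E\norm{z-y}^2\le2\,\E\norm{y-c}^2+6\norm{u}^2.
\]
Since $(y-f)_+\le y-c$ and $(f-y)_+=S/\theta$, we also have
\[
\E\norm{f-y}^2\le\E\norm{y-c}^2+10^{12}\,\E\norm{S}^2.
\]
Adding these inequalities and applying (\ref{eq:totals}) and Lemma~\ref{lem:basic}(i) proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If $\F$ is downward closed, run Algorithm~\ref{alg:main} and output $z\in\F$ as the model.

Let $\F$ be orthosymmetric. Run the first stage on the vector of absolute values of the reports, which has the same value of $\opt$. Fix an agent and the other reports. For $t\ge0$, let $\bar c(t)=c(t)_+$, so that $0\le\bar c(t)\le\min\{t,|f_i|\}$. We construct a new served value $z(t)\in[-\bar c(t),\bar c(t)]$ and give the agent $\mathrm{sign}(y_i)\,z(|y_i|)$. By orthosymmetry and convexity, the resulting vector belongs to $\F$, and we output it as the model.

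For $t\ge0$, define
\[
k_1(t)=0.6\,g(t)_+,\qquad k_2(t)=\max_{0\le r\le t}\{2g(r)-r\},\qquad k(t)=\max\{k_1(t),k_2(t)\}.
\]
The maximum in $k_2$ exists because $g$ is Lipschitz by (\ref{eq:increment}). The function $k$ is nonnegative and nondecreasing. We will ensure that
\begin{equation}\label{eq:goal}
\E z(t)=k(t),\qquad2\,\E(z(t)-s)_+\ge k(t)-k(s)\quad(0\le s\le t).
\end{equation}
By (\ref{eq:cost}), an agent with label $s\ge0$ then has truthful cost $s-k(s)$ and gains nothing from another nonnegative report. A negative report gives her a prediction with nonpositive mean, and so costs at least $s$. Negative labels are symmetric. Thus (\ref{eq:goal}) implies truthfulness.

\paragraph{Step 1} Suppose that $k(t)=k_1(t)$. Since $0\le k(t)\le\E\bar c(t)$, we can take $z(t)=\pm\bar c(t)$ with mean $k(t)$, using an independent sign that is positive with probability at least $1/2$. By (\ref{eq:increment}) and $0.6\cdot1.05<2/3$,
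\[
2\,\E(z(t)-s)_+\ge\E(\bar c(t)-s)_+\ge\tfrac23(H(t)-s)_+\ge k_1(t)-k_1(s)\ge k(t)-k(s).
\]

\paragraph{Step 2} Suppose that $k_2(t)>k_1(t)$, and let $T\in[0,t]$ attain the maximum in $k_2(t)$. Since $g(0)\le0$, we have $T>0$. From $2g(T)-T>0.6\,g(T)$ we get $g(T)>0.7\,T$. Moreover, $H(t)\ge T$. Indeed, $g$ is constant on $[H(t),t]$, so otherwise a point slightly below $T$ would give a larger value of $2g(r)-r$.

Rescale the cap to $\tilde c=\bar c(t)\min\{1,T/\E\bar c(t)\}$, and let $\mu=\E\tilde c$. Then $g(T)\le\mu\le T$, because $\E\bar c(t)\ge g(t)\ge g(T)$. We also have $\E[\tilde c\mid A(t)]\ge T$. If no rescaling occurs, this follows from $H(t)\ge T$. Otherwise it follows from $\mu=T$, since $\tilde c$ takes its largest values on $A(t)$.

Consider two events of probability $0.55$, one independent of $\tilde c$ and one obtained from $A(t)$ by independent thinning. The conditional mean of $\tilde c$ is at most $T$ on the first and at least $T$ on the second. Randomizing between them gives an event $E$ with $\P(E)=0.55$ and $\E[\tilde c\mid E]=T$.

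Let $z(t)=\tilde c$ on $E$ and $z(t)=\beta\tilde c$ off $E$. For $\beta=1$, the mean is $\mu\ge g(T)\ge k(t)$. For $\beta=-1$, it is
\[
1.1\,T-\mu\le1.1\,T-g(T)\le2g(T)-T=k(t).
\]
Hence some $\beta\in[-1,1]$ gives $\E z(t)=k(t)$. For $s\in[T,t]$ we have $k(s)=k(t)$. For $s\in[0,T]$, (\ref{eq:increment}) gives
\[
k(t)-k(s)\le2(g(T)-g(s))-(T-s)\le1.1(T-s)\le2\,\E(z(t)-s)_+.
\]
This proves (\ref{eq:goal}).

\paragraph{Step 3} It remains to bound the error. Put $u=t-g(t)$. If $u\ge t/10$, then $|z(t)-t|\le2t\le20u$.

If $u<t/10$, then $k_2(t)\ge t-2u>0.8\,t>k_1(t)$. So Step 2 applies, and $T\ge\mu\ge k(t)\ge t-2u$. The rescaling factor is at least $T/t$, which gives $\bar c(t)-\tilde c\le t-T\le2u$. Furthermore,
\[
(1-\beta)\,\E[\tilde c\,\one_{E^c}]=\mu-k(t)\le2u,\qquad\E[\tilde c\,\one_{E^c}]=\mu-0.55\,T\ge t/4.
\]
Since $\tilde c\le t$, it follows that $(1-\beta)\tilde c\le8u$.

In all cases, $|z(t)-t|\le(t-c(t))+20u$. Squaring, summing over the agents and applying (\ref{eq:totals}) gives the ratio $O(1)$.
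\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:penalty}]
Lemma~\ref{lem:envelope} is stated for general $\Omega$, so (\ref{eq:smooth}) and (\ref{eq:firm}) still hold. Let $\opt(y)$ now denote the penalized optimum. Evaluating (\ref{eq:program}) at $a=b=0$ gives Lemma~\ref{lem:basic}(i) with $\E\,\Omega(f)$ added to its left side. The proofs of Lemmas~\ref{lem:basic}--\ref{lem:discard} and Theorems~\ref{thm:truth} and~\ref{thm:ratio} use no other property of $\F$. The proof of Theorem~\ref{thm:ratio} yields a constant below $5\cdot10^{18}$, which leaves room for the additional term $\E\,\Omega(f)\le\opt(y)$.
\end{proof}

\subsection{Auxiliary Lemmas}

The first lemma covers a constraint $f\in\F$ by taking $\Omega=0$ on $\F$ and $\Omega=\infty$ elsewhere.

\begin{lemma}\label{lem:envelope}
Let $\Omega:\R^n\to[0,\infty]$ be proper, closed and convex. Define $\varphi$ on $\R^{2n}$ by
\[
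\varphi(x,-\theta y)=\frac12\min_{f\in\R^n}\left\{\Omega(f)+\norm{(x-f)_+}^2+\theta^2\norm{(f-y)_+}^2\right\}.
\]
Then $\varphi$ is convex with a $1$-Lipschitz gradient, and $\nabla\varphi(x,-\theta y)=\left((x-f)_+,\ \theta(f-y)_+\right)$ for every minimizer $f$.
\end{lemma}

\begin{proof}
Let $\psi(u,v)=\inf\{\Omega(f)/2:u\le f\le-v/\theta\}$, with $\inf\emptyset=\infty$. This function is proper and convex. It is closed because $\Omega$ is closed and the feasible $f$ stay bounded when $(u,v)$ stays bounded. By Moreau's theorem \cite{moreau}, the envelope $w\mapsto\min_{w'}\{\psi(w')+\frac12\norm{w-w'}^2\}$ is convex, its minimizer $w^*$ is unique, and its gradient $w-w^*$ is $1$-Lipschitz. For $w=(x,-\theta y)$ and fixed $f$, the best $w'$ is $(\min\{x,f\},\min\{-\theta y,-\theta f\})$. Hence the envelope equals $\varphi$, and $w-w^*$ has the stated form.
\end{proof}

\begin{lemma}[Theorem 2.1.5 of \cite{nesterov}]\label{lem:smooth}
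If $\varphi:\R^m\to\R$ is convex with a $1$-Lipschitz gradient, then for all $w,w'$,
\[
\varphi(w')\ge\varphi(w)+\langle\nabla\varphi(w),w'-w\rangle+\tfrac12\norm{\nabla\varphi(w')-\nabla\varphi(w)}^2.
\]
\end{lemma}

\begin{lemma}[Vitali covering lemma; Section 1.5 of \cite{eg}]\label{lem:vitali}
Every family of nondegenerate closed intervals with bounded lengths has a countable, pairwise disjoint subfamily whose concentric fivefold enlargements cover the union of the family.
\end{lemma}

\end{document}
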